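\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vref}{v_{\mathrm{ref}}}

\title{A short proof that constant-speed vehicles almost globally track a feasible constant reference velocity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits a theorem of Sun, Garcia de Marina, Anderson and Yu on planar vehicles with constant, possibly different speeds. Under feasibility conditions on the speeds, their steering law brings the centroid velocity to a constant reference from almost all initial headings. The set of matching headings is asymptotically stable, and every other equilibrium is unstable. We give a short proof of all these assertions. The reference and the vehicle velocities are treated alike, as the sides of one polygonal chain, and turning two sides against each other gives negative curvature at every undesired equilibrium. One differential inequality and Fubini's theorem then show that the exceptional initial headings have measure zero. No classification of equilibria and no invariant manifold theorem is needed. We also show that the almost global claims made for time-varying references fail as stated. For bounded, continuously differentiable references we prove convergence along solutions that exist for all time, provided that the initial error is small or the reference turns persistently.
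\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

A fixed-wing aircraft cruising at its nominal airspeed can turn, but it cannot slow down to follow a target. A group has more freedom, because its centroid slows down when the headings spread out. Sun, Garcia de Marina, Anderson and Yu \cite{Sun} built a target-tracking controller for vehicles with different constant speeds on this principle. Its inner loop steers the headings by gradient descent on the squared difference between the centroid velocity and a reference velocity.

The main convergence result is \cite[Theorem 1]{Sun}, which says that a feasible constant reference is tracked almost globally. The later convergence arguments in \cite{Sun} refer back to its proof. The difficulty is that the descent has equilibria with nonzero error. One must show that each of them is unstable, and that together they attract only a set of measure zero. Our aim is to do both by elementary means.

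\subsection{Related papers}

For unit speeds, Sepulchre, Paley and Leonard \cite{SPL} classified the critical points of the squared centroid speed through its Hessian, and Klein and Morgansen \cite{KM} used the centroid to track a moving reference. Seyboth et al.\ \cite{Seyboth} treated different speeds with zero reference. The proof in \cite{Sun} continues this line. It computes the Hessian and separates four cases, according to whether the number of vehicles heading against the error is $0$, $n$, $n-1$, or between $1$ and $n-2$. It ends with instability and does not estimate the measure of the exceptional set.

The same potential appears in the topology of planar linkages. There the critical points of the squared end-to-end distance of a robot arm, and their Morse indices, are well known; see Farber and Sch\"utz \cite[Lemma 7]{FS}, who credit Walker and Hausmann. For equal speeds and zero reference the flow is a time-reversed Kuramoto flow, whose phase portrait was recently described by Burns et al.\ \cite{Burns} using Morse theory and normal hyperbolicity.

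The standard passage from negative curvature to an almost global statement uses the stable or center-stable manifold theorem; see \cite{Lee,MB} for this argument in optimization. The shortest complete route to \cite[Theorem 1]{Sun} that we know of in the existing literature is therefore to combine the index formula for robot arms with an invariant manifold theorem.

\subsection{Contributions and paper organization}

We prove \cite[Theorem 1]{Sun} in full without either of those results. The proof rests on two observations.
\begin{itemize}
\item If the negative of the reference is counted as one more vector in the sum that defines the error, then at least two of the vectors point along the error at any undesired equilibrium. A single Taylor expansion therefore covers all such equilibria.
\item Near such an equilibrium, the initial points whose solutions never leave meet each line in a direction of negative curvature at most once. This gives instability and measure zero together.
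\end{itemize}

Both observations have antecedents. The polygon picture is that of \cite{FS}. A variation of two headings is used in one of the four cases in \cite{Sun}, and earlier in \cite{SPL}; allowing the reference to be one of the two vectors is what removes the other cases. Monitoring an exponentially weighted indefinite quadratic form of the difference of two solutions is an idea of R.~A.~Smith \cite{Smith}, related to the cone conditions of invariant manifold theory; see also \cite{Forni}. Here the form is simply a shifted Hessian, so no splitting into eigenspaces is needed. The final covering argument is the usual one \cite{Lee}.

Section~\ref{sec:background} sets up the problem and proves the only lemma. Section~\ref{sec:constant} proves the main theorem. Section~\ref{sec:varying}, on which that proof does not depend, shows that the time-varying extensions \cite[Theorems 2 and 3]{Sun} fail as stated and proves a restricted replacement. Section~\ref{sec:conclusion} concludes.

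\section{Background, preliminaries and problem description}\label{sec:background}

\subsection{Notation}

We identify the plane with $\mathbb{C}$ and write $\langle a,b\rangle=\operatorname{Re}(\bar a b)$. For $a\neq0$, the equation $\langle a,ib\rangle=0$ says that $b$ is a real multiple of $a$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm. A subset of the torus $\T^n=(\R/2\pi\mathbb{Z})^n$ is \emph{null} if it has Lebesgue measure zero. Balls in $\T^n$ are taken small enough to be identified with balls in $\R^n$.

We use two textbook facts about the flow $\Phi_t$ of $\dot\theta=-\nabla V(\theta)$, where $V$ is smooth on $\T^n$. First, each $\Phi_t$ is a diffeomorphism, and so maps null sets to null sets. Second, each solution approaches its limit set, which is a nonempty connected set of equilibria on which $V$ is constant (LaSalle's principle \cite{Khalil}).

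\subsection{Vehicle model and problem formulation}

Vehicle $k\in\{1,\dots,n\}$ has position $r_k\in\mathbb{C}$, fixed speed $v_k>0$ and heading $\theta_k$, and obeys
\[
\dot r_k=v_ke^{i\theta_k},\qquad \dot\theta_k=u_k .
\]
The velocity of the centroid $\hat r=\frac1n\sum_k r_k$ should converge to a reference velocity $c=\vref e^{i\theta_{\mathrm{ref}}}$, where $\vref\ge0$. Put
\[
z_0=-c,\qquad z_k=\frac{v_k}{n}e^{i\theta_k}\quad(1\le k\le n),\qquad a_k=\|z_k\|\quad(0\le k\le n).
\]
The tracking error and its potential are
\[
E=\dot{\hat r}-c=\sum_{k=0}^n z_k,\qquad V=\tfrac12\|E\|^2 .
\]
Thus the reference is matched exactly when the chain with sides $z_0,\dots,z_n$ closes up. Since $\langle E,iE\rangle=0$, we always have
\begin{equation}\label{eq:sum}
\sum_{k=0}^n\langle E,iz_k\rangle=0 .
\end{equation}

\subsection{A lemma on gradient flows}

\begin{lemma}\label{lem:null}
Let $V$ be any smooth function on $\T^n$, let $H=\nabla^2V(p)$, and suppose that $q^THq<0$ for some $q\in\R^n$. Then there is a closed ball $B_p$ centered at $p$ such that
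\[
N_p=\{\theta:\ \Phi_t(\theta)\in B_p\ \text{for all }t\ge0\}
\]
is null.
\end{lemma}

\begin{proof}
Choose a small $\mu>0$ such that $M=H+\mu I$ is invertible and $q^TMq<0$. Choose $B_p$ so that $\|\nabla^2V-H\|\le1/\|M^{-1}\|$ on it. For two solutions $\theta(t),\psi(t)$ that stay in $B_p$, put $y=e^{-\mu t}(\theta-\psi)$. Then $\dot y=-My-Dy$, where $D(t)$ is the average of $\nabla^2V-H$ over the segment from $\psi(t)$ to $\theta(t)$. Since $\|Dy\|\le\|y\|/\|M^{-1}\|\le\|My\|$,
\[
\frac{d}{dt}\,y^TMy=-2\|My\|^2-2(My)^TDy\le0 .
\]
As $y(t)\to0$, it follows that $y(0)^TMy(0)\ge0$. Hence $\theta(0)-\psi(0)$ is not a nonzero multiple of $q$. The closed set $N_p$ thus meets each line parallel to $q$ at most once, and is null by Fubini's theorem.
\end{proof}

\section{Reference velocity tracking}

\subsection{Conditions on the speeds}

The feasibility conditions of \cite[Proposition 1]{Sun} are
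\begin{equation}\label{eq:feasible}
\vref\le\min_k v_k,\qquad 2\max_k v_k\le\sum_{k=1}^n v_k .
\end{equation}
We need only the polygon inequalities
\begin{equation}\label{eq:polygon}
a_j\le\sum_{0\le k\le n,\ k\neq j}a_k\qquad(j=0,\dots,n).
\end{equation}
These follow from \eqref{eq:feasible}. The first condition gives the inequality for $j=0$, because $a_1+\dots+a_n$ is the mean speed, and the second gives the others.

\subsection{Tracking a constant reference velocity}\label{sec:constant}

The following statement contains \cite[Theorem 1]{Sun}.

\begin{theorem}\label{thm:main}
Let $c$ be constant, and assume \eqref{eq:feasible} or, more generally, \eqref{eq:polygon}. For a gain $\gamma>0$, apply the steering law
\begin{equation}\label{eq:law}
\dot\theta_k=-\gamma\Big\langle \dot{\hat r}-c,\ \frac1n\, iv_ke^{i\theta_k}\Big\rangle=-\gamma\langle E,iz_k\rangle\qquad(1\le k\le n).
\end{equation}
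Then the set of desired equilibria $Z=\{\theta\in\T^n:\dot{\hat r}=c\}$ is nonempty and asymptotically stable, and every other equilibrium is unstable. Moreover, $\dot{\hat r}(t)\to c$ for all initial headings outside a null set.
\end{theorem}

\begin{proof}
Rescale time so that $\gamma=1$. Since $\partial E/\partial\theta_k=iz_k$, the system is $\dot\theta=-\nabla V$.

\medskip\noindent\emph{Undesired equilibria.}
Let $p$ be an equilibrium with $E\neq0$. Then $\langle E,iz_k\rangle=0$ for $k\ge1$, and also for $k=0$ by \eqref{eq:sum}. Hence
\begin{equation}\label{eq:collinear}
z_k=x_kE,\qquad x_k=\pm\frac{a_k}{\|E\|},\qquad \sum_{k=0}^n x_k=1 .
\end{equation}
At least two of $x_0,\dots,x_n$ are positive, since otherwise \eqref{eq:polygon} would give $\sum_k x_k\le0$. Call them $x_j$ and $x_l$. We turn these two sides in opposite directions, and rotate the whole chain to keep $z_0$ fixed. That is, we set $\alpha_j=1/x_j$, $\alpha_l=-1/x_l$, all other $\alpha_k=0$, and $q_k=\alpha_k-\alpha_0$ for $1\le k\le n$. A common rotation does not change the length of a sum, and $\sum_kx_k\alpha_k=0$, so
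\begin{equation}\label{eq:taylor}
V(p+sq)=V(p)\,\Big\|\sum_{k=0}^n x_ke^{is\alpha_k}\Big\|^2
=V(p)\Big(1-\Big(\frac1{x_j}+\frac1{x_l}\Big)s^2+O(s^3)\Big).
\end{equation}
Thus $q^T\nabla^2V(p)q<0$, and Lemma~\ref{lem:null} applies. Almost every solution starting in $B_p$ leaves $B_p$, so $p$ is unstable.

\medskip\noindent\emph{Desired equilibria.}
A minimizer of $V$ is an equilibrium, and by \eqref{eq:taylor} it must lie in $Z$. So $Z\neq\emptyset$. The neighborhoods $\{V<\varepsilon\}$ of $Z$ are forward invariant, and by compactness they shrink to $Z$ as $\varepsilon\to0$. By \eqref{eq:collinear}, at an undesired equilibrium $\|E\|$ is one of the finitely many numbers $\pm a_0\pm\dots\pm a_n$. For small $\varepsilon$, therefore, $\{V<\varepsilon\}$ contains no undesired equilibrium, and all solutions in it approach $Z$ by LaSalle's principle.

\medskip\noindent\emph{Almost global convergence.}
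Consider a solution with $E\not\to0$. Its limit set consists of undesired equilibria, so \eqref{eq:collinear} holds there. If $z_0\neq0$, this fixes each $\theta_k$ modulo $\pi$. If $z_0=0$, then $\sum_j\theta_j$ is conserved by \eqref{eq:sum}, and this fixes each $n\theta_k\equiv\sum_j\theta_j$ modulo $\pi$. The limit set is thus finite and connected, so the solution converges to one undesired equilibrium.

Cover the undesired equilibria by the interiors of countably many balls $B_{p_1},B_{p_2},\dots$ from Lemma~\ref{lem:null}. The solution stays in one of them from some integer time $m$ on. Its initial point therefore lies in $\bigcup_{\nu,m}\Phi_{-m}(N_{p_\nu})$, which is null.
\end{proof}

\begin{remark}
Condition \eqref{eq:polygon} cannot be weakened, since by the triangle inequality it is necessary for $Z\neq\emptyset$. Asymptotic stability refers to the set $Z$, which is in general a continuum of equilibria.
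\end{remark}

\begin{remark}\label{rem:exceptional}
The statement in \cite{Sun} also assumes that the initial headings are not aligned with the reference. This removes only a null set, so we have omitted it. It does not remove all exceptional points. For three unit-speed vehicles and $\vref<1/3$, the set $\{\theta_1=\theta_2\}$ is invariant under \eqref{eq:law}, and $\|E\|\ge1/3-\vref>0$ on it.
\end{remark}

\subsection{Tracking a time-varying reference velocity}\label{sec:varying}

For a continuously differentiable reference $c(t)$, the controller of \cite[Theorems 2 and 3]{Sun} is, after a factor $n$ is absorbed into the gain,
\begin{equation}\label{eq:varying}
\dot\theta_k=h_k-\gamma\langle E,iz_k\rangle,\qquad\text{where } h_k\in\R \text{ and }\ \sum_{k=1}^n iz_kh_k=\dot c .
\end{equation}
By a \emph{solution} we mean a locally absolutely continuous $\theta(t)$ that satisfies \eqref{eq:varying} almost everywhere for some choice of the $h_k(t)$. Whatever this choice is,
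\begin{equation}\label{eq:error}
\dot E=-\gamma\sum_{k=1}^n\langle E,iz_k\rangle\, iz_k,\qquad
\dot V=-\gamma\sum_{k=1}^n\langle E,iz_k\rangle^2 .
\end{equation}

Those theorems assert almost global tracking under \eqref{eq:feasible}. It is noted in \cite{Sun} that the $h_k$ exist as long as the headings are not all collinear. However, discarding a null set of initial headings does not ensure that a solution continues to exist.

\begin{proposition}\label{prop:failure}
Let $c$ be continuously differentiable with $\dot c(0)\neq0$. For any speeds, any $\gamma>0$ and any $T>0$, there is a nonempty open set of initial headings from which \eqref{eq:varying} has no solution on $[0,T]$.
\end{proposition}

\begin{proof}
Write $\dot c(0)=2\delta e^{i\phi}$ with $\delta>0$, and let
\[
g(\theta)=\langle e^{i\phi},\dot{\hat r}\rangle=\sum_{k=1}^n a_k\cos(\theta_k-\phi).
\]
Its only maximizer is $p=(\phi,\dots,\phi)$. By \eqref{eq:error}, along every solution
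\[
\dot g=\langle e^{i\phi},\dot c\rangle-\gamma\sum_{k=1}^n\langle E,iz_k\rangle\langle e^{i\phi},iz_k\rangle .
\]
The right side is a continuous function of $(t,\theta)$ and equals $2\delta$ at $(0,p)$. For a small enough $\tau\in(0,T]$, it is therefore at least $\delta$ whenever $t\le\tau$ and $\theta$ lies in $U=\{g>g(p)-\delta\tau\}$. A solution on $[0,\tau]$ starting in $U$ would stay in $U$ and reach $g>g(p)$, which is impossible.
\end{proof}

For instance, three unit-speed vehicles with $c(t)=\frac12e^{it}$ satisfy \eqref{eq:feasible} and contradict the almost global claim in both theorems. For solutions that do exist for all time, we have the following result.

\begin{theorem}\label{thm:varying}
Let $c$ be bounded and continuously differentiable, and let $\gamma>0$. There is an $\varepsilon>0$, depending only on $c$ and the speeds, with the following property. Along every solution of \eqref{eq:varying} defined on $[0,\infty)$, the error $\|E\|$ is nonincreasing, and it tends to zero if either
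\begin{enumerate}
\item[(a)] $\|E(0)\|<\varepsilon$, or
\item[(b)] $\int_0^\infty\langle c(t+\tau),ic(t)\rangle^2\,dt=\infty$ for some $\tau>0$.
\end{enumerate}
\end{theorem}

Condition (b) is what we mean by persistent turning. It holds for a constant speed $\vref>0$ and a constant turning rate $\kappa\neq0$, since the integrand is then $\vref^4\sin^2\kappa\tau$.

\begin{proof}
By \eqref{eq:error}, $\|E\|$ decreases to a limit $\rho\ge0$, and the functions $\langle E,iz_k\rangle$, $1\le k\le n$, and $\dot E$ belong to $L^2(0,\infty)$. Suppose that $\rho>0$. We show that (a) and (b) both fail.

Since $c$ is bounded, compactness gives a number $\ell$, depending only on $c$, such that $\|c(t)\|$ spends an infinite total time in each neighborhood of $\ell$. Let $\varepsilon$ be the least positive number of the form $\pm\ell\pm a_1\pm\dots\pm a_n$. By square integrability, there are times $t_m\to\infty$ along which $\|c\|\to\ell$ and all $\langle E,iz_k\rangle\to0$. A limit point of $(\theta(t_m),c(t_m))$ satisfies \eqref{eq:collinear} with $a_0=\ell$ and $\|E\|=\rho$. Hence $\|E(0)\|\ge\rho\ge\varepsilon$, and (a) fails.

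Next, fix $\tau>0$. By \eqref{eq:sum}, $\langle E(t),ic(t)\rangle$ is in $L^2$. So is $E(t+\tau)-E(t)=\int_0^\tau\dot E(t+s)\,ds$, and hence so is $\langle E(t),ic(t+\tau)\rangle$. The inequality $|\sin(\alpha-\beta)|\le|\sin\alpha|+|\sin\beta|$ gives
\[
\rho\,|\langle c(t+\tau),ic(t)\rangle|\le
\|c(t+\tau)\|\,|\langle E(t),ic(t)\rangle|+\|c(t)\|\,|\langle E(t),ic(t+\tau)\rangle| .
\]
The right side is in $L^2$, so (b) fails.
\end{proof}

\begin{remark}
If the $h_k$ are arbitrary, existence for all time does not by itself give almost global tracking. In the example of Remark~\ref{rem:exceptional}, the bounded, discontinuous choice
\[
h=-\operatorname{sgn}\big(\sin(\theta_1-\theta_2)\big)\,
\big(\sin(\theta_2-\theta_3),\ \sin(\theta_3-\theta_1),\ \sin(\theta_1-\theta_2)\big),\qquad \operatorname{sgn}0=0,
\]
satisfies $\sum_k iz_kh_k=0=\dot c$. Near $(\pi/2,\pi/2,0)$ it makes $|\theta_1-\theta_2|$ decrease at a rate of at least $1$ until it vanishes. From every sufficiently close initial point, the solution therefore reaches $\{\theta_1=\theta_2\}$ and continues there forever, with $h=0$ and $\|E\|\ge1/3-\vref$.
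\end{remark}

\subsection{Discussion}

The expansion \eqref{eq:taylor} replaces the Hessian matrix and the four cases of \cite{Sun}. It also covers equality in \eqref{eq:feasible}. By contrast, the test vector used in \cite{Sun} when only one vehicle heads along the error exists only if that vehicle's speed is strictly less than the sum of the others. This fails, for example, in every two-vehicle group satisfying \eqref{eq:feasible}.

Compared with the route through \cite{FS}, we need neither the Morse index nor nondegeneracy. One direction of negative curvature suffices, and the shift $\mu I$ in Lemma~\ref{lem:null} absorbs any kernel of the Hessian, including the one caused by rotational symmetry when $c=0$. An invariant manifold theorem constructs an invariant graph by a fixed point argument and proves its regularity. A bound on measure requires only that trapped points be unique on each line, and this is all that the lemma proves.

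\section{Conclusion}\label{sec:conclusion}

For a constant reference satisfying the polygon inequalities, almost global velocity tracking follows from one Taylor expansion and one differential inequality, together with LaSalle's principle and Fubini's theorem. For time-varying references, the feedforward law can cease to have solutions on an open set of initial headings. If the reference is bounded and continuously differentiable, solutions that exist for all time still track it when the initial error is small or the reference turns persistently.

\end{document}
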